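\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\T}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\pa}{pa}

\title{A Width Dichotomy for Exact Inference in\\ Context-Specific Causal Models}
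\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of exact inference in a DAG model is governed by treewidth. Context-specific
independence can make inference easy at large treewidth, and we determine when it brings the
cost down to subexponential time. To each CStree we attach a number $\omega$, its conditioning
width, which depends only on the model. For a CStree with $n$ parameters, probabilities under
arbitrary context-specific interventions can be computed in time $n^{O(\omega)}$. Our main result
is an excluded-grid theorem for this width. For contexts of bounded size it implies that width
$n^{\Omega(1)}$ makes inference \#P-hard, under non-uniform reductions, once each state is split
into four. Hence, under a weak non-uniform form of the exponential time hypothesis, a class
closed under splitting admits inference in time $\exp(n^{o(1)})$ if and only if
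$\omega=n^{o(1)}$. For monotone arithmetic circuits we prove the same equivalence for every class
with contexts of size $n^{o(1)}$, with no splitting and no complexity assumption.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns the cost of computing observational and interventional probabilities in a
causal model whose dependence structure changes with the context. Let $X_1,\ldots,X_p$ be
categorical variables. In the model of a directed acyclic graph (DAG) $\GG$ on
$[p]=\{1,\ldots,p\}$, the probability of an outcome $\vx$ is
\begin{equation}
\label{eqn:DAG}
P(\vx)=\prod_{i=1}^p P(x_i\mid \vx_{\pa_\GG(i)}).
\end{equation}
Exact inference is the task of summing~\eqref{eqn:DAG} over the outcomes that agree with some
evidence. For DAGs we know which structures make this task easy. Clique-tree propagation is
exponential only in the treewidth of the moral graph \citep{LS88}. Conversely, a graph of large
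treewidth contains a large grid minor, in which hard problems can be encoded \citep{CSH08}.

Treewidth is no longer the right measure when a parent matters only for some values of the other
parents.

\begin{example}
\label{ex:wind}
A field is divided into an $N\times N$ array of plots, and $X_{i,j}$ records whether plot $(i,j)$
is infected by a fungus. A further variable $Z$ records whether the wind comes from the west or
from the north. Each plot depends on its western neighbor in the first case and on its northern
neighbor in the second. The DAG of this system contains the $N\times N$ grid, so its treewidth is
at least $N$. Yet either value of $Z$ leaves $N$ independent chains, and inference takes linear
time.
\end{example}

Savings of this kind were a principal motivation for the introduction of context-specific
independence \citep{BFGK96}, and many algorithms now exploit them. What has been missing is a
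converse, which would say for which context-specific structures such savings are impossible. We
prove one for the \emph{CStrees} of \citet{DS21}, who propose extending the theory of inference
in DAG models to this family. In a CStree each conditional distribution is attached to a single
context, that is, to a joint value of some of the earlier variables. Our arguments rest on this
property.

We define the \emph{conditioning width} $\omega(\T)$ of a CStree $\T$. Let $n$ be the number of
parameters of $\T$, and let $k$ be the largest number of variables on which a parameter depends.
The results are as follows.
\begin{enumerate}
\item Inference takes time $n^{O(\omega(\T))}$, with no decomposition supplied as input
(Proposition~\ref{prop:algorithm}).
\item Every CStree of large width contains a highly connected structure that we call a web
(Theorem~\ref{thm:web}). If $k$ is bounded and $\omega(\T)\ge n^{\varepsilon}$, it contains a
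grid of side $n^{\delta}$ in a suitable sense (Theorem~\ref{thm:grid}).
\item If a monotone arithmetic circuit with $s$ gates performs inference in $\T$, then
$\omega(\T)\le p^{1/t}(2k\log s)^{O(t)}$ for every integer $t\ge1$ (Theorem~\ref{thm:circuits}).
\item Consider a class of CStrees with bounded $k$ that is closed under splitting each state into
substates. Under a weak non-uniform form of the exponential time hypothesis, some algorithm
performs inference on this class in time $\exp(n^{o(1)})$ if and only if $\omega=n^{o(1)}$
(Theorem~\ref{thm:hardness} and Corollary~\ref{cor:dichotomy}).
\end{enumerate}
The algorithm in~(1) combines known ideas. The contribution of the paper is (2)--(4). These
results locate the boundary between time $\exp(n^{o(1)})$ and time $\exp(n^{\Omega(1)})$. They do
not locate the boundary of polynomial time.

\section{Related Work}
\label{sec:related}

Algorithms that use context-specific structure include conditional cutsets \citep{BFGK96},
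contextual variable elimination \citep{PZ03}, recursive conditioning and related search methods
\citep{D01,DM07,BDP09}, and compilation to arithmetic circuits \citep{D03,CD08}. This literature
gives upper bounds, and separations between algorithms on particular examples. Within the family
of CStrees, \citet{ADV24} study an analogue of decomposable models. CStrees with contexts of
bounded size are the models learned by \citet{RMS24}.

For ordinary graphical models, the necessity of small treewidth was shown by \citet{M10} and
\citet{KBG10} when state spaces are unbounded, and by \citet{CSH08} for binary variables. The
last of these relies on the polynomial grid-minor theorem, later proved by \citet{CC16}. Like
\citet{CSH08}, we fix the structure, let the parameters vary and use a non-uniform reduction. We
enlarge the state spaces by a constant factor. Their argument cannot be applied to the DAG of a
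CStree, as Example~\ref{ex:wind} shows. Nor is it enough to apply it to one context at a time
(Examples~\ref{ex:permanent} and~\ref{ex:gates}).

The closest unconditional result known to us is due to \citet{ACMS20}. They prove circuit lower
bounds, exponential in the treewidth, for every monotone CNF formula of bounded arity and bounded
degree. A degree bound excludes variables like $Z$ in Example~\ref{ex:wind}, and such variables
are the main difficulty here. For individual Boolean functions, circuits built by conditioning
can be exponentially larger than general decomposable circuits \citep{BLRS13}.
Theorem~\ref{thm:circuits} rules out a gap of this size when the circuit must work for all
parameters of a CStree with short contexts.

The definition of conditioning width joins two existing notions. One is the recursive backdoor
depth of \citet{MSV21}, which alternates between assigning a variable and passing to components.
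The other is the rank of a decision tree \citep{EH89}. The obstructions found by \citet{MSV21}
lead to a fixed-parameter algorithm, but not to lower bounds for other algorithms. Our proofs also
borrow the adversary argument of \citet{PI00}, the duality of flows and cuts \citep{LR99}, random
partitions of metric spaces \citep{CKR05}, the sampling of paths from a flow \citep{M10}, and the
parse-tree analysis of monotone circuits \citep{JS82}.

\section{The Width of a CStree}
\label{sec:width}

\subsection{CStree models and inference}

Each variable $X_i$ has a finite state space $\X_i$ with at least two elements, and we identify
$X_i$ with its index. A \emph{context} $\rho$ assigns states to a set $\dom\rho\subseteq[p]$. The
remaining variables are \emph{free}. We write $\rho\subseteq\rho'$ if $\rho'$ extends $\rho$, and
$\rho+va$ for the extension that gives the free variable $v$ the state $a$. Two contexts are
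\emph{compatible} if they agree wherever both are defined. An \emph{outcome} is a context with
domain $[p]$. The symbol $\log$ denotes the logarithm to base two.

The following is the definition of \citet{DS21}, with the variables numbered in causal order.

\begin{definition}
A \emph{CStree} $\T$ specifies, for each $i\in[p]$, a set $\mathbf{s}_i$ of contexts with domains
in $[i-1]$ such that every outcome extends exactly one of them. We call these contexts the
\emph{stages} of level $i$. A \emph{cell} of level $i$ is a context $\sigma+ia$ with
$\sigma\in\mathbf{s}_i$ and $a\in\X_i$.
\end{definition}

Throughout, $n$ is the number of cells and $k$ is the largest size of the domain of a cell. Note
that $n\ge\sum_i|\X_i|\ge2p$, and that every outcome extends exactly one cell of each level. The
cell $e=\sigma+ia$ carries a parameter $\theta_e=P(X_i=a\mid\sigma)$, and the parameters of each
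stage sum to one. The model $\MM(\T)$ consists of the distributions
$P(\vx)=\prod_{e\subseteq\vx}\theta_e$ with positive parameters. Two CStrees, possibly with
different causal orders, are \emph{Markov equivalent} if their models coincide.

The \emph{inference problem} takes as input $\T$, rational parameters $\theta$ and sets
$\mathcal{Y}_i\subseteq\X_i$. It asks for $P(X_1\in\mathcal{Y}_1,\ldots,X_p\in\mathcal{Y}_p)$. In
stating running times we suppress a factor polynomial in the bit length of $\theta$. The answer
is a value of
\begin{equation}
\label{eqn:polynomial}
f_\T(y)=\sum_{\vx}\ \prod_{e\subseteq\vx}y_e ,
\end{equation}
which is the interpolating polynomial of \citet{GS18} and a version of the network polynomial of
\citet{D03}. Indeed, for a cell $e$ of level $i$ one sets $y_e=\theta_e$ if
$e(i)\in\mathcal{Y}_i$, and $y_e=0$ otherwise. A context-specific intervention, hard or soft,
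replaces the parameters of some stages \citep{DS21}. So interventional probabilities are values
of the same polynomial.

A \emph{monotone circuit} has indeterminates and positive constants as inputs, and its other
gates add or multiply two earlier gates. Its size is its number of gates, inputs included.

\subsection{Conditioning width}

A cell is \emph{live} in the context $\rho$ if it is compatible with $\rho$. Let $\HH_\rho$ be
the graph on the free variables in which two variables are adjacent if both lie in the domain of
some live cell. A set $U$ is \emph{$\rho$-closed} if it is a union of components of $\HH_\rho$. In
that case $U\setminus\dom\rho'$ is $\rho'$-closed for every $\rho'\supseteq\rho$.

For a list of integers whose two largest entries are $r_1\ge r_2$, let $\bigoplus$ of the list be
$\max(r_1,r_2+1)$. This is the maximum, increased by one if it is attained twice.

\begin{definition}
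\label{def:width}
For a $\rho$-closed set $U$, define $\omega(\rho,U)$ recursively. Put $\omega(\rho,\emptyset)=0$.
If $U$ consists of several components $C$, let $\omega(\rho,U)$ be the largest of the numbers
$\omega(\rho,C)$. If $U$ is a single component, put
\[
\omega(\rho,U)=\min_{v\in U}\ \bigoplus_{a\in\X_v}\omega(\rho+va,\,U\setminus v).
\]
The \emph{conditioning width} of $\T$ is $\omega(\T)=\omega(\emptyset,[p])$.
\end{definition}

\begin{remark}
If $\T$ represents a DAG, then $\HH_\rho$ is the subgraph of the moral graph induced on the free
variables. So $\omega(\T)$ is the tree-depth of the moral graph, which agrees with one plus its
treewidth up to a factor $O(\log p)$ \citep{BGHK95}. In Example~\ref{ex:wind}, conditioning on $Z$
leaves paths, so $\omega(\T)=O(\log N)$.
\end{remark}

\begin{proposition}
\label{prop:invariant}
Markov equivalent CStrees have the same conditioning width.
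\end{proposition}

\begin{proposition}
\label{prop:algorithm}
Given $\T$, one can compute $\omega(\T)$ and a monotone circuit for $f_\T$ in time
$n^{O(\omega(\T))}$. In particular, inference takes time $n^{O(\omega(\T))}$.
\end{proposition}

Each outcome $\vx$ determines a DAG $\GG_\vx$, in which the parents of $i$ are the variables of
the stage of level $i$ that $\vx$ extends. One might expect the treewidths of these DAGs to
determine the cost of inference. The next two examples show that this fails in both directions.

\begin{example}
\label{ex:permanent}
Let $U_1,\ldots,U_N,V_1,\ldots,V_N$ be parentless variables with state space $[N]$. For each
$i\in[N]$ add a binary variable $Y_i$ with the stages $(U_i=j,V_j=i')$ for $j,i'\in[N]$. Every
$\GG_\vx$ is a forest with in-degrees at most two. Now set the indeterminate of each cell
$(U_i=j,V_j=i,Y_i=1)$ to $a_{ij}$, those of the other cells of the $Y_i$ to $0$, and the rest to
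$1$. Then $f_\T$ becomes the permanent of $(a_{ij})$, which needs monotone circuits of size
$2^{\Omega(N)}$ \citep{JS82}. By Proposition~\ref{prop:algorithm}, $\omega(\T)=\Omega(N/\log N)$.
\end{example}

\begin{example}
\label{ex:gates}
Take binary parentless variables $Z_1,\ldots,Z_N$ and $N$ binary chains
$X_{i,0},\ldots,X_{i,N}$. For $j\ge1$, the stages of $X_{i,j}$ are $(Z_j=0)$ and
$(Z_j=1,X_{i,j-1}=a)$ for $a\in\{0,1\}$. When all $Z_j$ equal $1$, the DAG $\GG_\vx$ has a
$K_{N,N}$ minor. Nevertheless $\omega(\T)=O(\log N)$. To see this, always condition on the median
free $Z_j$ of the current component. The value $0$ cuts all the chains and halves the number of
free $Z_j$ in a component. By induction, a component with $u\ge1$ of them has width at most
$1+\log u$ plus the tree-depth of a path on $N+1$ vertices.
\end{example}

\section{Obstructions to Small Width}
\label{sec:obstructions}

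\subsection{Webs}

In a graph, the obstruction to small separators is a flow of low congestion between all pairs of
some set of vertices. We adapt this in two ways. First, conditioning on any variable of a cell may
destroy the cell, so a path that uses a cell is charged for all of its free variables. Second,
some assigned variables are kept as vertices.

Fix a context $\rho$ and a set $J\subseteq\dom\rho$, whose elements we call \emph{hubs}. The
\emph{vertices} of $(\rho,J)$ are the free variables and the hubs. A \emph{link} is a triple
$(u,e,v)$ in which $e$ is a live cell and $u,v\in\dom e$ are vertices. A \emph{walk} is a sequence
$v_0,e_1,v_1,\ldots,e_l,v_l$ of consecutive links, with $l\ge0$. The $v_i$ are its
\emph{junctions}. Its \emph{footprint} consists of its junctions and the free variables of its
cells. Thus a hub lies in the footprint only if it is a junction.

\begin{definition}
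A \emph{web of order $\kappa$} in $(\rho,J)$ consists of a nonempty set $W$ of vertices and, for
each $(a,b)\in W^2$, a probability distribution on walks from $a$ to $b$, subject to the following
condition. Draw $(a,b)$ uniformly and then draw a walk; we call this a \emph{sample} of the web.
Then each vertex lies in the footprint of the sample with probability at most $1/\kappa$. The web
is \emph{$D$-light} if this probability is at most $1/(D\kappa)$ for every hub.
\end{definition}

A set $Q$ of vertices \emph{blocks} a walk if it meets its footprint. Being joined by an unblocked
walk is an equivalence relation on the vertices outside $Q$. Its classes are the
\emph{$Q$-components}. Put $L=\lceil\log n\rceil$.

\begin{lemma}
\label{lem:separator}
Let $\kappa,D\ge1$ and $w=2^{15}k\kappa L^2$. Suppose that $(\rho,J)$ has no $D$-light web of
order $\kappa$. Let $W$ be a set of vertices with $|W|\le gh$, where $g,h>0$. Then there is a set
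$Q$ of at most $gw$ free variables and at most $gDw$ hubs such that every $Q$-component contains
fewer than $h$ elements of $W$.
\end{lemma}

For a DAG model, conditioning on such a set $Q$ can be made to disconnect the graph. For a CStree
it need not. In Example~\ref{ex:gates} the variable $Z_j$ blocks every walk from the left end to
the right end, but the value $Z_j=1$ leaves all the chains intact. The next theorem shows that
webs nevertheless account for large width.

\begin{theorem}
\label{thm:web}
There is an absolute constant $c$ with the following property. Let $t\ge1$ and $\kappa\ge2$ be
integers, and let $\T$ be a CStree with
\[
\omega(\T)>p^{1/t}(k\kappa L)^{ct}.
\]
Let $\mathcal{A}$ be any family of at most $2^\kappa$ contexts. Then some pair $(\rho,J)$ has a
web of order $\kappa$ such that, for each $\tau\in\mathcal{A}$ compatible with $\rho$, the
footprint of a sample meets $J\cap\dom\tau$ with probability at most $1/9$.
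\end{theorem}

The proof makes use of the attempts at separation that fail. After many of them, every walk
between two large sets must pass many hubs. Counting these hubs defines a height function, and
some narrow band of heights contains few variables and few hubs. A walk across the band passes a
substantial fraction of its hubs. So a set that separates these hubs from one another blocks all
such walks, and the argument can be repeated inside the band. After $t$ repetitions no variables
are left in the band, which is a contradiction.

\subsection{Grids}

\begin{definition}
A \emph{conflict graph} of $\T$ has as its nodes some cells and some variables. Two cells are
adjacent if and only if they are incompatible. A cell $e$ and a variable $v$ may be adjacent only
if $v\in\dom e$. No two variables are adjacent.
\end{definition}

A graph $G$ is an \emph{induced minor} of $\Gamma$ if there are disjoint nonempty connected sets
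$B_x$ of nodes of $\Gamma$, one for each node $x$ of $G$, such that an edge joins $B_x$ to $B_y$
exactly when $x$ and $y$ are adjacent.

\begin{theorem}
\label{thm:grid}
For all $k_0$ and $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that the following holds.
Every CStree with $k\le k_0$, $n\ge n_0$ and $\omega(\T)\ge n^\varepsilon$ has a conflict graph
that contains the $r\times r$ grid as an induced minor, for some $r\ge n^\delta$.
\end{theorem}

\section{The Complexity of Inference}
\label{sec:complexity}

\subsection{Monotone circuits}

An inference method that is fixed once the structure is known, and that evaluates
\eqref{eqn:polynomial} by additions and multiplications, is a monotone circuit. The following
bound applies to all such methods and to every CStree. It does not even require the coefficients
to be correct.

\begin{theorem}
\label{thm:circuits}
There is an absolute constant $c'$ with the following property. If a monotone circuit of size $s$
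computes a polynomial with the same monomials as $f_\T$, then
\[
\omega(\T)\le p^{1/t}(2k\log s)^{c't}\qquad\mbox{for every integer $t\ge1$.}
\]
\end{theorem}

For bounded $k$, width $n^\varepsilon$ therefore forces size $\exp(n^{\Omega(\varepsilon^2)})$. We
say that a quantity is $n^{o(1)}$ on a class of CStrees if, for each $\varepsilon>0$, it is at
most $n^\varepsilon$ for all members with sufficiently large $n$.

\begin{corollary}
\label{cor:circuits}
For any class of CStrees with $k=n^{o(1)}$, the following are equivalent:
\begin{enumerate}
\item $\omega(\T)=n^{o(1)}$,
\item the algorithm of Proposition~\ref{prop:algorithm} runs in time $\exp(n^{o(1)})$, and
\item the polynomials $f_\T$ have monotone circuits of size $\exp(n^{o(1)})$.
\end{enumerate}
\end{corollary}

\subsection{Arbitrary algorithms}

A DAG describes a dependence structure without fixing the state spaces. The corresponding freedom
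for a CStree is to record each variable more finely while keeping the same pattern of
context-specific independence.

\begin{definition}
The \emph{$d$-fold splitting} $\T^{(d)}$ of $\T$ has state spaces $\X_i\times[d]$. A \emph{lift}
of a context $\sigma$ is a context with the same domain whose first coordinates are given by
$\sigma$. The stages of $\T^{(d)}$ are all lifts of the stages of $\T$.
\end{definition}

The splitting is a CStree with the same $k$ and at most $d^kn$ cells. For instance, if the
variables of $\T$ are measurements cut at the median, then $\T^{(2)}$ is the model with the same
switches for measurements cut at the quartiles. All splittings of Example~\ref{ex:wind} have width
$O(\log N)$.

Counting the matchings of a planar graph of maximum degree three is \#P-hard \citep{XZZ07}. This
problem can be encoded in the splitting of any CStree with short contexts and large width.

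\begin{theorem}
\label{thm:hardness}
For all $k_0$ and $\varepsilon>0$ there are $\delta'>0$ and $n_0$ such that the following holds.
Let $\T$ be a CStree with $k\le k_0$, $n\ge n_0$ and $\omega(\T)\ge n^\varepsilon$. Then the
matchings of any planar graph of maximum degree three with at most $n^{\delta'}$ nodes can be
counted in time $n^{O(1)}$, given advice that depends only on $\T$ and an oracle for inference in
$\T^{(4)}$ with positive parameters.
\end{theorem}

To state the dichotomy we use a weak, non-uniform form of the exponential time hypothesis.

\begin{assumption}
\label{ass:ETH}
There is $\varepsilon_0>0$ such that, for all sufficiently large $N$, no Boolean circuit of size
$2^{N^{\varepsilon_0}}$ decides the satisfiability of $3$-CNF formulas in $N$ variables.
\end{assumption}

\begin{corollary}
\label{cor:dichotomy}
Let $\FF$ be a class of CStrees with bounded $k$ such that $\T^{(2)}\in\FF$ whenever $\T\in\FF$.
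Under Assumption~\ref{ass:ETH}, inference on $\FF$ can be performed in time $\exp(n^{o(1)})$ if
and only if $\omega(\T)=n^{o(1)}$ on $\FF$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

At the subexponential scale, conditioning width plays the role for CStrees that treewidth plays
for DAGs. Within the scope of Corollaries~\ref{cor:circuits} and~\ref{cor:dichotomy}, whenever
context-specific structure permits subexponential exact inference, conditioning and passing to
components already achieves it. Since the width is constant on Markov equivalence classes, it is
also a natural constraint to impose in structure learning.

Two gaps remain. First, for bounded $k$, a circuit of polynomial size gives only
$\omega(\T)\le\exp(O(\sqrt{\log n\log\log n}))$ in Theorem~\ref{thm:circuits}. A description of
the classes with polynomial or quasi-polynomial inference needs a sharper argument, and perhaps a
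different width. Second, the bound against arbitrary algorithms needs splitting and bounded $k$,
while the bound against monotone circuits needs neither. We do not know whether
Corollary~\ref{cor:dichotomy} holds for all classes of binary CStrees with bounded $k$. We also
make no claim about approximate inference by arbitrary algorithms.

\appendix

\section{Proofs for Section~\ref{sec:width}}

We begin with the basic properties of the width. Note that $\bigoplus$ is nondecreasing in each
entry, and that it lies between the maximum and the maximum plus one.

\begin{lemma}
\label{lem:basic}
Let $U$ be $\rho$-closed and let $\rho'\supseteq\rho$.
\begin{enumerate}
\item If $\rho'$ assigns no variable of $U$, then $\omega(\rho',U)=\omega(\rho,U)$.
\item For every $v\in U$ we have $\omega(\rho,U)\le\bigoplus_a\omega(\rho+va,U\setminus v)$.
\item We have $\omega(\rho',U\setminus\dom\rho')\le\omega(\rho,U)$.
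\end{enumerate}
\end{lemma}

\begin{proof}
(1) The recursion for $\omega(\rho,U)$ involves only the live cells that meet $U$. All their free
variables lie in $U$, so they remain live in $\rho'$.

(2) Let $C$ be the component of $v$. By~(1), the entry for $a$ is the larger of
$\omega(\rho+va,C\setminus v)$ and $\omega(\rho,U\setminus C)$. Hence the right-hand side is at
least $\omega(\rho,C)$ and at least $\omega(\rho,U\setminus C)$.

(3) We use induction on $|U|$, and may assume that $U$ is a single component. Let $v$ attain the
minimum in Definition~\ref{def:width}, and put $U'=U\setminus\dom\rho'$. If $\rho'(v)=a$, then
induction gives $\omega(\rho',U')\le\omega(\rho+va,U\setminus v)\le\omega(\rho,U)$. If $v\in U'$,
then (2) and induction give
\[
\omega(\rho',U')\le\bigoplus_a\omega(\rho'+va,U'\setminus v)
\le\bigoplus_a\omega(\rho+va,U\setminus v)=\omega(\rho,U).\qedhere
\]
\end{proof}

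\begin{proof}[Proof of Proposition~\ref{prop:invariant}]
It suffices to recover each $\HH_\rho$ from $\MM(\T)$. Let $u\ne v$ be free. They are independent
given $\rho$ and the other free variables if and only if all mixed second differences of $\log P$
in the coordinates $u,v$ vanish on the outcomes extending $\rho$. We have
$\log P(\vx)=\sum_e\mathbf{1}[e\subseteq\vx]\log\theta_e$. The functions $\log\theta_e$ are
linearly independent on the parameter space, since one parameter can tend to zero while the others
stay away from zero. So the independence holds throughout $\MM(\T)$ if and only if these
differences vanish for each indicator $\mathbf{1}[e\subseteq\vx]$. This happens exactly when no
live cell contains both $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algorithm}]
For a $\rho$-closed set $U$, put $Z(\rho,U)=\sum_{\vx_U}\prod y_e$, where the product is over the
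cells $e\subseteq\rho\cup\vx_U$ whose domain meets $U$. Then $f_\T=Z(\emptyset,[p])$, the
polynomial $Z(\rho,U)$ is the product of the $Z(\rho,C)$ over the components $C$ of $U$, and for
$v\in U$,
\begin{equation}
\label{eqn:branch}
Z(\rho,U)=\sum_{a\in\X_v}Z(\rho+va,U\setminus v)\prod_{e\subseteq\rho+va,\ v\in\dom e}y_e .
\end{equation}

Following \citet{EH89}, we define a procedure with arguments $(\rho,U,r)$ that either returns a
circuit for $Z(\rho,U)$ or fails. If $U=\emptyset$, it returns $1$. Otherwise it fails if $r=0$.
If $U$ has several components, it calls itself on each with the same $r$, and succeeds if all
these calls do. If $U$ is a single component, it calls itself on $(\rho+va,U\setminus v,r-1)$ for
all $v\in U$ and $a\in\X_v$. If every $v$ has two failed calls, it fails. Otherwise it picks a $v$
with at most one failed call, and repeats that call, if there is one, with $r$ in place of $r-1$.
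It fails if the repeated call fails, and applies~\eqref{eqn:branch} otherwise.

By induction on $|U|$, the procedure succeeds exactly when $\omega(\rho,U)\le r$. For a single
component, success shows that $\bigoplus_a\omega(\rho+va,U\setminus v)\le r$ for the chosen $v$.
Conversely, suppose that $\omega(\rho,U)\le r$. Then an optimal $v$ has at most one failed call.
Whichever $v$ is picked, the repeated call succeeds by Lemma~\ref{lem:basic}(3).

A call gives rise to $O(p)$ calls with the same $r$, because those made on single components pick
distinct variables. Each of these makes at most $n$ calls with $r-1$. The total time is therefore
$n^{O(r)}$, and we try $r=1,2,\ldots$ in turn. Every gate computes a multilinear polynomial with
coefficients $0$ and $1$, so the numbers arising in an evaluation have polynomial bit length.
\end{proof}

\section{Proofs for Section~\ref{sec:obstructions}}

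We use the random partition of \citet{CKR05} and recall its short analysis. A partition
\emph{splits} a set if the set is not contained in one part. Balls are closed, and distances may
be zero or infinite.

\begin{lemma}
\label{lem:padded}
Given a pseudometric on at most $n$ points and $\Delta>0$, there is a random partition into parts
of diameter less than $\Delta$ that splits each ball of radius $r$ with probability at most
$16rL/\Delta$.
\end{lemma}

\begin{proof}
Choose $R$ uniformly in $[\Delta/4,\Delta/2)$ and order the points at random. Assign each point to
the first point within distance $R$ of it. Fix a ball $B$ of radius $r$, and list the points
$z_1,z_2,\ldots$ by increasing distance $d_j$ from $B$. Suppose that $B$ is split, and let $z_j$
be the first point in the random order with $d_j\le R$. Then $d_j\le R<d_j+2r$, and $z_j$ precedes
$z_1,\ldots,z_{j-1}$. For fixed $j$ this has probability at most $8r/(j\Delta)$. Finally,
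$\sum_{j\le n}1/j\le2L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separator}]
Put $c_v=1$ if $v$ is free and $c_v=D$ if $v$ is a hub. We first prove the following claim.
\begin{quote}
For every nonempty set $W$ of vertices there is a set $Q$ with
$\sum_{v\in Q}1/c_v\le512k\kappa L$ such that each $Q$-component contains at most
$\frac{63}{64}|W|$ elements of $W$.
\end{quote}

A \emph{partial routing} gives each $(a,b)\in W^2$ a distribution on the walks from $a$ to $b$ and
an extra symbol $\bot$. For a uniform pair, let $\pi_0$ be the probability of $\bot$, and let
$\pi_v$ be the probability of a walk whose footprint contains $v$.

Suppose that some partial routing has $\pi_0\le1/16$ and $\pi_v\le1/(16\kappa c_v)$ for all $v$.
Call a pair \emph{bad} if it receives $\bot$ with probability more than $1/2$. At most $1/8$ of
the pairs are bad. Let $W'$ be the set of all $a$ for which at most $|W|/4$ of the pairs $(a,b)$
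are bad, so that $|W'|\ge|W|/2$. For $a,a'\in W'$, choose $b$ uniformly among the at least $|W|/2$
vertices for which neither $(a,b)$ nor $(a',b)$ is bad. Draw walks for these two pairs,
conditioned on not being $\bot$, and join them at $b$. When $(a,a')$ is uniform, each of the two
legs uses a given pair with probability at most $4/|W|^2$, and the conditioning costs a factor of
at most $2$. So $v$ lies in the footprint with probability at most $16\pi_v\le1/(\kappa c_v)$.
This is a $D$-light web of order $\kappa$, contrary to the hypothesis.

Hence every partial routing has $\max(16\pi_0,\max_v16\kappa c_v\pi_v)>1$. There are finitely many
footprints, so the minimax theorem gives a probability vector $(\mu_0,(\mu_v)_v)$ such that
\[
16\mu_0\pi_0+\sum_v y_v\pi_v>1\quad\mbox{for every partial routing, where }
y_v=16\kappa c_v\mu_v .
\]
Note that $\sum_vy_v/c_v\le16\kappa$. Let $d(a,b)$ be the least $y$-weight of the footprint of a
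walk from $a$ to $b$. Give each pair the cheaper of $\bot$ and a lightest walk. This shows that
the mean of $\min(16,d(a,b))$ over $W^2$ exceeds $1$. Therefore more than $1/32$ of the pairs have
$d(a,b)\ge1/2$.

The function $d$ satisfies the triangle inequality, and $d(a,a)=y_a$. Setting its diagonal to zero
gives a pseudometric, to which we apply Lemma~\ref{lem:padded} with $\Delta=1/2$. Let $Q$ consist
of all $v$ such that $y_v\ge1/2$ or the ball of radius $ky_v$ about $v$ is split. Then
$\Pr(v\in Q)\le32kLy_v$. So some partition gives $\sum_{v\in Q}1/c_v\le512k\kappa L$, and we fix
it.

Let $(u,e,u')$ be an unblocked link, and let $v$ be a vertex of greatest weight in its footprint.
The footprints of the links $(v,e,u)$ and $(v,e,u')$ are contained in that of $(u,e,u')$, so their
weights are at most $ky_v$. Since $v\notin Q$, the vertices $u$ and $u'$ lie in the same part.
Thus each $Q$-component lies in one part, and all its pairs, including the diagonal ones, have
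$d(a,b)<1/2$. If it contains a fraction $\phi$ of $W$, then $\phi^2\le31/32$, and so
$\phi\le63/64$. This proves the claim.

To prove the lemma, start with $Q=\emptyset$ and proceed in passes. In a pass, apply the claim to
$W\cap C$ for each $Q$-component $C$ with $|W\cap C|\ge h$, and add the resulting sets to $Q$.
There are at most $g$ such components. Enlarging $Q$ refines the components. So after $j$ passes,
a component with at least $h$ elements of $W$ has at most $(63/64)^jn$ of them. After $64L$ passes
there is no such component, and $\sum_{v\in Q}1/c_v\le gw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:web}]
With $w$ as in Lemma~\ref{lem:separator}, define
\begin{gather*}
\lambda_1=4w,\qquad \lambda_{j+1}=4608\,kLw\,\lambda_j,\qquad \Lambda=\lambda_t,\qquad
D=18\Lambda^2,\qquad h=D\Lambda,\\
\ell=8kh,\qquad N=\lceil4p^{1/t}\rceil,\qquad m=192N\ell L,\qquad R=t(h+1)m\Lambda .
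\end{gather*}
We have $\Lambda=(k\kappa L)^{O(t)}$ and $R=p^{1/t}(k\kappa L)^{O(t)}$. So for a suitable absolute
constant $c$, the hypothesis gives $\omega(\T)>1+(R+1)\log_{8/7}p$.

\medskip\noindent\emph{Step 1: a component that is hard to break.}
Choose a context $\rho_0$ and a component $K$ of $\HH_{\rho_0}$ that maximize
\[
\omega(\rho_0,K)-(R+1)\log_{8/7}|K| .
\]
The maximum exceeds $1$, whereas a singleton gives exactly $1$. Hence $|K|\ge2$ and
$\omega(\rho_0,K)>R$. For $\rho\supseteq\rho_0$ put $\val(\rho)=\omega(\rho,K\setminus\dom\rho)$.
Suppose that $\val(\rho)\ge\val(\rho_0)-R$. Then $\val(\rho)>0$, so $\val(\rho)=\omega(\rho,K')$
for some component $K'\subseteq K$ of $\HH_\rho$. By maximality,
$(R+1)\log_{8/7}(|K|/|K'|)\le R$. Thus
\begin{equation}
\label{eqn:giant}
|K'|>\tfrac78|K| .
\end{equation}
We call $K'$ the \emph{giant component} of $\rho$.

\medskip\noindent\emph{Step 2: rounds.}
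We grow a pair $(\rho,J)$, starting from $(\rho_0,\emptyset)$. There are $t$ phases, each of
$(h+1)m$ rounds. A round of phase $j$ has three parts.
\begin{enumerate}
\item[(a)] Extend $\rho$ to a maximal context with the same value of $\val$, leaving $J$
unchanged.
\item[(b)] If $(\rho,J)$ has a $D$-light web of order $\kappa$, stop. Otherwise use
Lemma~\ref{lem:separator}, as specified in Steps~4 and~6, to choose a set $Q$ with at most
$\lambda_j$ free variables and at most $D\lambda_j\le h$ hubs.
\item[(c)] Assign states to the set $F$ of free variables of $Q$, as described next, and add $F$
to $J$.
\end{enumerate}
After~(a), all free variables lie in $K$ by Lemma~\ref{lem:basic}(1). By maximality and
Lemma~\ref{lem:basic}(3), assigning any further variable lowers $\val$. By
Lemma~\ref{lem:basic}(2), each free variable then has two states that lower $\val$ by exactly one.
If $F\ne\emptyset$, choose $z\in F$ uniformly and give it one of two such states uniformly. Then
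give the other variables of $F$, one at a time, states that lower $\val$ by at most one. These
exist by Lemma~\ref{lem:basic}(2). So a round lowers $\val$ by at most $\Lambda$, the whole
process lowers it by at most $R$, and there is always a giant component.

We fix the random choices by a potential. For $\tau\in\mathcal{A}$, let $r(\tau)$ be the number of
rounds so far whose set $F$ meets $\dom\tau$, and put
\[
\Psi=\sum_{\tau\in\mathcal{A}\text{ compatible with }\rho}
\Bigl(1+\frac1{2\Lambda}\Bigr)^{r(\tau)} .
\]
If $F$ meets $\dom\tau$, then $\tau$ becomes incompatible with probability at least
$1/(2\Lambda)$. So (c) does not increase $\Psi$ in expectation, and we make a choice that does not
increase it. Part~(a) only removes terms. Hence $\Psi\le2^\kappa$ at all times. It follows that
each compatible $\tau$ has $r(\tau)\le2\Lambda\kappa$, and so
$|J\cap\dom\tau|\le2\Lambda^2\kappa$.

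If the process stops in~(b), then the footprint of a sample of the web meets $J\cap\dom\tau$ with
probability at most $2\Lambda^2\kappa/(D\kappa)=1/9$, and the theorem follows. We assume that it
never stops and derive a contradiction.

\medskip\noindent\emph{Step 3: the metric of a phase.}
Let $Q_i$ and $F_i$ be the sets of round $i$ of some phase. The sets $F_i$ are pairwise disjoint.
Each $Q_i$ meets at most $h$ earlier sets $F_{i'}$, and no later one. Working greedily backwards,
we can therefore \emph{select} $m$ rounds such that $Q_i\cap F_{i'}=\emptyset$ for all distinct
selected $i$ and $i'$. Let $J'$ be the union of the selected $F_i$, and let $\rho$ be the context
at the end of the phase. Give each cell $e$ the \emph{length} $|J'\cap\dom e|$, which is at most
$k$. Let $d(u,v)$ be the least total length of the cells of a walk from $u$ to $v$ in $(\rho,J')$.

A walk in $(\rho,J')$ was also a walk at part~(b) of every round of the phase. Indeed, its cells
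were live then, and each of its junctions was either free or a hub. Suppose that it has at least
one cell, and that it was blocked by $Q_i$ in a selected round $i$, at the vertex $z$. If $z$ was
a hub at that time, then it is a junction, so it lies in $F_{i'}$ for an earlier selected $i'$.
The selection excludes this. Hence $z\in F_i$, and $z$ lies in a cell of the walk. We conclude:
\begin{equation}
\label{eqn:length}
\parbox{0.83\textwidth}{the length of a walk in $(\rho,J')$ with distinct ends is at least the
number of selected rounds in which it was blocked.}
\end{equation}

\medskip\noindent\emph{Step 4: the first phase.}
In each round of phase~$1$, apply Lemma~\ref{lem:separator} to the set of all free variables, with
$g=4$ and threshold $|K|/4$. Let $K'$ be the giant component at the end of the phase, and fix
$u\in K'$. In each round, the $Q$-component of $u$ contains fewer than $|K|/4\le|K'|/3$ elements
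of $K'$. If $v\in K'$ and $d(u,v)<m/2$, then by~\eqref{eqn:length} the vertex $v$ lies in that
component in more than $m/2$ of the $m$ selected rounds. So there are at most $2|K'|/3$ such $v$.

Apply Lemma~\ref{lem:padded} to $d$ with $\Delta=m/2$. A ball of radius $N\ell$ is split with
probability at most $1/6$. Fix a partition that splits this ball for at most $1/6$ of the centers
in $K'$. No part contains more than $2/3$ of $K'$. So the parts can be grouped into two classes,
each containing at least $1/3$ of $K'$. Let $A_0$ and $B_0$ consist of the elements of $K'$ in the
two classes whose balls are not split. Then
\[
d(A_0,B_0)\ge N\ell\qquad\mbox{and}\qquad|A_0|,|B_0|\ge|K'|/6>|K|/8 .
\]
By~\eqref{eqn:giant}, every later giant component meets both $A_0$ and $B_0$.

\medskip\noindent\emph{Step 5: passing to a band.}
Suppose that at the end of phase $j$ we have sets $A_{j-1}$ and $B_{j-1}$ such that
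\begin{equation}
\label{eqn:far}
\mbox{every walk in $(\rho,J')$ from $A_{j-1}$ to $B_{j-1}$ has length at least $N\ell$.}
\end{equation}
Step~4 gives this for $j=1$. We construct disjoint sets $A_j$, $B_j$ of free variables and a set
$W_j$ of hubs with the following properties, in which ``free'' and ``live'' refer to the end of
phase $j$.
\begin{enumerate}
\item[(i)] The set $A_j$ contains the free elements of $A_{j-1}$, and $B_j$ contains those of
$B_{j-1}$.
\item[(ii)] At most $p(3/N)^j$ free variables lie outside $A_j\cup B_j$.
\item[(iii)] We have $|W_j|\le4608\,kL\lambda_jh$.
\item[(iv)] For every walk from $A_j$ to $B_j$ with live cells and free junctions, the domains of
its cells together contain at least $2h$ elements of $W_j$.
\end{enumerate}

Let the \emph{height} $\eta(v)$ of a vertex of $(\rho,J')$ be its distance from the vertices in
$A_{j-1}$. Consider the $N$ open intervals $(i\ell,(i+1)\ell)$ with $0\le i<N$.
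By~\eqref{eqn:far}, a free variable whose height lies in one of them is outside
$A_{j-1}\cup B_{j-1}$. There are at most $p(3/N)^{j-1}$ such variables: this is trivial for $j=1$,
and follows from (ii) for the previous phase otherwise. So fewer than $N/3$ of the intervals
contain the heights of more than $p(3/N)^j$ free variables. Likewise, fewer than $N/3$ contain the
heights of more than $3|J'|/N$ elements of $J'$. Choose an interval $(a,a+\ell)$ of neither kind,
and put
\begin{gather*}
A_j=\{v\mbox{ free}:\eta(v)\le a\},\qquad B_j=\{v\mbox{ free}:\eta(v)\ge a+\ell\},\\
W_j=\{z\in J':a<\eta(z)<a+\ell\}.
\end{gather*}
Properties (i) and (ii) are immediate. Property~(iii) follows from $|J'|\le m\lambda_j$.

For (iv), let $1\le i\le2h$ and put $a_i=a+3ki$. The walk has a link $(u,e,v)$ with
$\eta(u)<a_i\le\eta(v)$. The cell $e$ has positive length, so its domain contains some
$z_i\in J'$. Both $(u,e,z_i)$ and $(z_i,e,v)$ are links of length at most $k$, which gives
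$|\eta(z_i)-a_i|\le k$. Hence the $z_i$ are distinct and lie in $W_j$.

\medskip\noindent\emph{Step 6: the later phases.}
In each round of phase $j+1$, apply Lemma~\ref{lem:separator} to $W_j$, with threshold $h$ and
$g=4608\,kL\lambda_j$. This is allowed by~(iii), and $gw=\lambda_{j+1}$.

We claim that the resulting set $Q$ blocks every current walk from $A_j$ to $B_j$ whose junctions
were free at the end of phase $j$. Such a walk satisfies~(iv). Since $Q$ contains at most $h$
hubs, at least $h$ elements $z\in W_j\setminus Q$ lie in its cells. If $z\in\dom e$ for a link
$(u,e,v)$ of the walk, then the footprint of the link $(u,e,z)$ is contained in that of the walk
together with $z$. If the walk were unblocked, all these $z$ would therefore lie in one
$Q$-component. This contradicts the choice of $Q$ and proves the claim.

At the end of phase $j+1$, every vertex of $(\rho,J')$ was free at the end of phase $j$. By the
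claim and~\eqref{eqn:length}, every walk in $(\rho,J')$ from $A_j$ to $B_j$ has length at least
$m\ge N\ell$. So~\eqref{eqn:far} holds for $j+1$, and Step~5 applies again.

\medskip\noindent\emph{Step 7: the contradiction.}
Since $p(3/N)^t<1$, after phase $t$ every free variable lies in $A_t\cup B_t$. By (i) and Step~4,
the giant component meets both sets. As it is connected, some live cell contains a variable of
$A_t$ and a variable of $B_t$. By~(iv), the domain of this one cell has at least $2h>k$ elements,
which is impossible.
\end{proof}

Call a walk \emph{reduced} if no junction is repeated and each free variable lies in at most two
of the cells $e_1,\ldots,e_l$. Given any walk, take one with the fewest links among those that
have the same ends and a footprint contained in the given one. It is reduced: if a free variable
$v$ lay in $e_i$ and $e_j$ with $j>i+1$, we could pass from $e_i$ to $e_j$ through $v$. So we may
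assume that all walks of the web in Theorem~\ref{thm:web} are reduced.

We need the following theorem of \citet{K23}: there is a function
$F(r,\Delta)=O(r^{10}+2^{\Delta^5})$ such that every graph with maximum degree at most $\Delta$
and treewidth at least $F(r,\Delta)$ contains the $r\times r$ grid as an induced minor.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Put $t=\lceil2/\varepsilon\rceil$, $\gamma=\varepsilon/(4ct)$ and $\kappa=\lceil n^\gamma\rceil$.
For large $n$, Theorem~\ref{thm:web} with $\mathcal{A}=\emptyset$ gives a web of order $\kappa$ on
a set $W$, with reduced walks. Let $q=\lfloor\kappa^{1/4}\rfloor$ and $b=\lceil4/\gamma\rceil$.

Map the nodes of the $q\times q$ grid to independent uniform elements of $W$. For each edge of the
grid, independently draw a walk of the web between the images of its ends. The edges of the grid
form four matchings, each of size at most $\kappa^{1/2}$. Within one matching, the walks are
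independent samples of the web. So a given vertex lies in $b$ or more of their footprints with
probability at most $\kappa^{-b/2}\le n^{-2}$. By a union bound, we can fix the walks so that
every vertex lies in at most $4b$ footprints.

Let $\Gamma$ have as nodes the junctions and cells of these walks. Join each cell to the junctions
next to it on a walk, and join all pairs of incompatible cells. Then $\Gamma$ is a conflict graph.
A variable has degree at most $8b$. Two live cells can disagree only at a free variable, and each
free variable lies in at most $8b$ of the chosen cells. So a cell has degree at most $k+8bk$. The
maximum degree of $\Gamma$ is thus bounded in terms of $k_0$ and $\varepsilon$.

A walk through a cell $e$ has a junction in $\dom e$. Hence each node of $\Gamma$ lies on at most
$4bk$ walks. Take a tree decomposition of $\Gamma$. In each bag, replace every node by the ends of
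all grid edges whose walks pass through it. The walks of the edges at a given grid node form a
connected subgraph of $\Gamma$, so the result is a tree decomposition of the grid. The grid has
treewidth $q$, so $\tw(\Gamma)+1\ge q/(8bk)$. Korhonen's theorem now gives an induced grid minor
of side $\Omega(q^{1/10})$. For large $n$ this is at least $n^{\gamma/50}$.
\end{proof}

\section{Proofs for Section~\ref{sec:complexity}}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Write $y^\vx=\prod_{e\subseteq\vx}y_e$. A \emph{parse tree} is obtained by unfolding the circuit
from its output, keeping one child of each sum and both children of each product. Its monomial is
the product of the indeterminates at its leaves. Nothing cancels in a monotone circuit, so the
monomials of the parse trees are exactly the $y^\vx$. For a gate $g$, let $R_g$ be the set of all
$\vx$ such that $y^\vx$ has a parse tree containing $g$. We discard the gates with
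$R_g=\emptyset$. Let $\tau_g$ be the context that records all coordinates that are constant on
$R_g$.

\medskip\noindent\emph{Each gate defines a cut.}
Let $\vx,\vx'\in R_g$. Write $y^\vx=\alpha\beta$ and $y^{\vx'}=\alpha'\beta'$, where $\alpha$ and
$\alpha'$ are the monomials of subtrees rooted at $g$. Exchanging the subtrees shows that
$\alpha\beta'=y^\vz$ for some outcome $\vz$. Each $y^\vx$ has exactly one cell of each level. So
$\alpha$ and $\alpha'$ involve the same set of levels, which we call $S_g$. A cell of level $i$
records the $i$th coordinate, so $\vz$ agrees with $\vx$ on $S_g$ and with $\vx'$ elsewhere.

Let $e\subseteq\vx$ be a cell whose level is in $S_g$. Then $e\subseteq\vz$, so $\vx$ and $\vx'$
agree on $\dom e\setminus S_g$. As $\vx'\in R_g$ was arbitrary,
$\dom e\setminus S_g\subseteq\dom\tau_g$. If the level of $e$ is not in $S_g$, the same argument
with $\alpha'\beta$ gives $\dom e\cap S_g\subseteq\dom\tau_g$. In either case,
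\begin{equation}
\label{eqn:cut}
\mbox{if $e\subseteq\vx\in R_g$, then $\dom e\setminus\dom\tau_g$ lies inside $S_g$ or outside
$S_g$.}
\end{equation}

Put $\kappa=\lceil192k\ln(4s)\rceil$. Every indeterminate is an input, so $s\ge n$. It therefore
suffices to show that $\omega(\T)\le p^{1/t}(k\kappa L)^{ct}$. Suppose not, and apply
Theorem~\ref{thm:web} to the family of all $\tau_g$. We obtain $(\rho,J)$ and a web on a set $W$,
with reduced walks. A walk contains its first vertex, so $|W|\ge\kappa\ge2$.

Call $g$ \emph{relevant} if $\tau_g$ is compatible with $\rho$ and
$|W|/3\le|S_g\cap W|\le2|W|/3$. Every outcome $\vx\supseteq\rho$ lies in $R_g$ for some relevant
$g$. To see this, descend a parse tree of $y^\vx$, always moving to a child with the largest
$|S_g\cap W|$, and stop as soon as this number is at most $2|W|/3$. We obtain a contradiction by
constructing an outcome $\vx\supseteq\rho$ that lies in no such $R_g$.

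\medskip\noindent\emph{Witnesses.}
We form a weighted list of contexts on the free variables, called \emph{witnesses}. For each live
cell, include its restriction to the free variables, weighted by the probability that a sample of
the web uses the cell. For each free $v$, include two different assignments to $v$ alone, each of
weight $1/\kappa$. A witness involves at most $k$ variables. Since the walks are reduced, the
witnesses involving a given variable have total weight at most $4/\kappa$.

Fix a relevant $g$. Call a witness \emph{fatal} if no outcome in $R_g$ extends both it and $\rho$.
The ends of a sample lie on opposite sides of $S_g$ with probability at least $4/9$. With
probability at least $4/9-1/9=1/3$, the sample also has no junction in $J\cap\dom\tau_g$. In this
event there are two possibilities.
\begin{itemize}
\item The sample has a free junction $v\in\dom\tau_g$. For each $v$ this has probability at most
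$1/\kappa$, and one of the two witnesses of weight $1/\kappa$ at $v$ is fatal.
\item The sample has no junction in $\dom\tau_g$. Then one of its links joins the two sides of
$S_g$, and the witness of its cell is fatal by~\eqref{eqn:cut}.
\end{itemize}
By a union bound, the fatal witnesses have total weight at least $1/3$.

\medskip\noindent\emph{A random outcome.}
Let $\sigma\ge1/3$ be the total weight of all witnesses. Draw
$M=\lfloor\kappa\sigma/(32k)\rfloor$ witnesses independently, with probabilities proportional to
their weights. \emph{Accept} a draw if its domain is disjoint from those of all earlier draws. Let
$\vx$ extend $\rho$ and all accepted witnesses.

Fix a relevant $g$ again, and scale down the weights of its fatal witnesses so that they sum to
exactly $1/3$. Let $b_i$ be the scaled weight of the fatal witnesses whose domains meet that of
the $i$th draw. Put $\beta=4k/\kappa$. The $b_i$ are independent and lie in $[0,\beta]$. A fixed
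witness meets a draw with probability at most $\beta/\sigma$. So $B=\sum_ib_i$ has mean at most
$M\beta/(3\sigma)\le1/24$. Using $\exp(u)\le1+2u$ on $[0,1]$, we get
\[
\Pr(B>1/6)\le\exp\Bigl(\frac{2\,\mathbb{E}B-1/6}{\beta}\Bigr)
\le\exp\Bigl(-\frac{\kappa}{48k}\Bigr).
\]
Whenever $b_1+\cdots+b_{i-1}\le1/6$, the $i$th draw is fatal and accepted with conditional
probability at least $1/(6\sigma)$. Therefore
\[
\Pr(\vx\in R_g)\le\exp\Bigl(-\frac{\kappa}{48k}\Bigr)+\exp\Bigl(-\frac M{6\sigma}\Bigr)
\le3\exp\Bigl(-\frac{\kappa}{192k}\Bigr)<\frac1s .
\]
So with positive probability $\vx$ lies in $R_g$ for no relevant $g$, which is the desired
contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuits}]
Proposition~\ref{prop:algorithm} shows that (1) implies (2) and that (2) implies (3). If (3)
holds, Theorem~\ref{thm:circuits} gives $\omega(\T)\le n^{1/t+o(1)}$ for every fixed $t$, which
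is~(1).
\end{proof}

The proof of Theorem~\ref{thm:hardness} passes through the \emph{independence polynomial}
$I(\Gamma;\xi)=\sum_S\prod_{u\in S}\xi_u$, where $S$ ranges over the independent sets of the graph
$\Gamma$. The weights $\xi_u$ are rational and may be negative.

\begin{lemma}
\label{lem:simulate}
Let $k$ be bounded and let $\Gamma$ be a conflict graph of $\T$. Then $I(\Gamma;\xi)$ can be
computed in polynomial time from $p+1$ inference queries to $\T^{(4)}$ with positive parameters.
\end{lemma}

\begin{proof}
Give weight $0$ to the cells and variables that are not nodes of $\Gamma$. For each variable $v$,
define a function $u_v$ on $\X_v\times[4]$ by
\[
u_v(a,1)=1,\qquad u_v(a,2)=\xi_v,\qquad u_v(a,3)=(1+\xi_v)\bigl(|\X_v|^{-1}-1\bigr),\qquad
u_v(a,4)=0 .
\]
Its values sum to $1+\xi_v$. For a cell $e$ and $v\in\dom e$, let $\chi_{e,v}$ be the indicator of
$\{(e(v),1)\}$ if $e$ and $v$ are adjacent in $\Gamma$, and of $\{(e(v),1),(e(v),2)\}$ otherwise.
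Put $\chi_e=\prod_{v\in\dom e}\chi_{e,v}$, and consider the following sum over the outcomes $\vz$
of $\T^{(4)}$:
\[
\Sigma=\sum_\vz\ \prod_vu_v(z_v)\prod_e\bigl(1+\xi_e\chi_e(\vz)\bigr).
\]
Expand the last product as a sum over sets $S$ of cells. For fixed $S$, the sum over $\vz$ factors
over the variables. The factor of $v$ is $0$ if two cells of $S$ disagree at $v$. Otherwise it is
$1$ if $v$ has a neighbor in $S$, and $1+\xi_v$ if it has none. Hence $\Sigma=I(\Gamma;\xi)$.

The function $\chi_e$ vanishes unless $\vz$ extends a lift of $e$. Therefore
$\Sigma=f_{\T^{(4)}}(y)$, where
$y_{\tilde e}=u_i(\tilde e(i))\,(1+\xi_e\chi_e(\tilde e))$ for each lift $\tilde e$ of a cell $e$
of level $i$.

It remains to express this value through probabilities. Call a cell of level $i$ of $\T^{(4)}$
\emph{spare} if it gives $i$ a state in $\X_i\times\{4\}$. Then $y$ vanishes on the spare cells.
Let $y(\zeta)$ be obtained by adding $\zeta$ to all other entries. For
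$\zeta>\max|y_{\tilde e}|$ these entries are positive. Choose a rational $\alpha>0$ such that
$\alpha y(\zeta)$ sums to less than one on each stage. Use $\alpha y(\zeta)$ as the parameters of
the cells that are not spare, and divide the remaining mass of each stage equally among its spare
cells. The probability that every variable $i$ lies in $\X_i\times[3]$ is then
$\alpha^pf_{\T^{(4)}}(y(\zeta))$. Since $f_{\T^{(4)}}(y(\zeta))$ has degree at most $p$ in
$\zeta$, its value at $\zeta=0$ is obtained by interpolation from $p+1$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
The advice consists of $\T$, the conflict graph $\Gamma$ of Theorem~\ref{thm:grid}, and the
connected sets that exhibit its induced grid minor. By Lemma~\ref{lem:simulate} we can evaluate
$I(\Gamma;\xi)$. Using zero weights, we can do the same for any induced subgraph of $\Gamma$.

Let $G$ be a planar graph of maximum degree three, without isolated nodes. In polynomial time one
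can draw $G$ in a grid of polynomial side, with its edges as internally disjoint grid paths
\citep{TT89}. Magnify the drawing by a factor of seven. It becomes an induced subgraph $G'$ of a
grid, and $G'$ is a subdivision of $G$ with at least six new nodes on each edge. Choose $\delta'$
so that this grid has side at most $n^\delta$ when $G$ has at most $n^{\delta'}$ nodes. Then $G'$
is an induced minor of $\Gamma$, with connected sets $B_x$.

\medskip\noindent\emph{An induced subgraph shaped like $G$.}
For each edge $xy$ of $G$, consider the union of the connected sets of its new nodes. Within this
union, take a shortest path from a neighbor of $B_x$ to a neighbor of $B_y$. It is induced and has
at least six nodes. Only its first node has a neighbor in $B_x$, and only its last has a neighbor
in $B_y$. No edges join different paths.

For a node $x$ of $G$, let $\Gamma_x$ be the subgraph induced by $B_x$ and the two nearest nodes
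of each path at $x$. It is connected, and the second nodes $a_1,a_2,\ldots$ of these paths have
degree one in it. We keep only part of $\Gamma_x$, and in it we mark one \emph{port} for each edge
at $x$.
\begin{itemize}
\item If $x$ has degree one, keep $a_1$ and mark it.
\item If $x$ has degree two, keep a shortest path $P$ from $a_1$ to $a_2$, and mark two
consecutive nodes of it.
\item If $x$ has degree three, take $P$ as before, and add a shortest path from $a_3$ to a node
$u\notin P$ with a neighbor on $P$. Consider the first and last neighbors of $u$ on $P$. If they
coincide, we have a subdivided claw. If they are adjacent, we have a triangle with three pendant
paths. Otherwise, delete the nodes of $P$ between them, which leaves a subdivided claw with center
$u$. Mark the nodes of the triangle, or the neighbors of the center of the claw.
\end{itemize}
Together with the middle portions of the paths, these pieces form an induced subgraph $\Gamma'$ of
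$\Gamma$. The ports of each $x$ form a clique or are the leaves of a claw. The two ports of each
edge of $G$ are joined by a path with at least two inner nodes, all of degree two in $\Gamma'$.

\medskip\noindent\emph{The paths enforce equality.}
Number the inner nodes of such a path $1,\ldots,l$. Let $I[i,j]$ be the independence polynomial of
the nodes $i,\ldots,j$, taken to be $1$ if $j<i$. Give the nodes $2,\ldots,l-1$ weight $1$, and
give the nodes $1$ and $l$ the nonzero weight $-I[2,l-1]/I[3,l-1]$. Then $I[1,l-1]=0$, and by
symmetry $I[2,l]=0$. Summing over the inner nodes produces a matrix indexed by whether each of the
two ports is in the independent set:
\[
\begin{pmatrix}I[1,l]&I[1,l-1]\\ I[2,l]&I[2,l-1]\end{pmatrix}
=\begin{pmatrix}1&1\\1&0\end{pmatrix}
\prod_{i=1}^l\left[\begin{pmatrix}1&0\\0&\xi_i\end{pmatrix}
\begin{pmatrix}1&1\\1&0\end{pmatrix}\right].
\]
This matrix is diagonal and invertible. Give one port the weight $I[1,l]/I[2,l-1]$ and the other
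the weight $1$. The path and its ports now contribute the nonzero constant $I[1,l]$ if both ports
or neither are chosen, and $0$ otherwise.

\medskip\noindent\emph{The claws act as triangles.}
Let $\zeta$ be an indeterminate. Give the center of each claw the weight $\zeta-1$, and multiply
the weights of its three ports by $\zeta$. After summing over the center, the claw contributes an
extra factor $\zeta$ if no port is chosen, and $\zeta^j$ if $j\ge1$ ports are chosen. Let $q$ be
the number of claws. The coefficient of $\zeta^q$ in $I(\Gamma';\xi)$ then collects exactly the
choices in which each node of $G$ has at most one chosen port and the two ports of each edge
agree. These choices are the matchings of $G$, and each contributes the product of the constants
$I[1,l]$. The polynomial has degree at most $3q$ in $\zeta$. So interpolation recovers this
coefficient, and with it the number of matchings. All numbers used have polynomial bit length.
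\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $\omega(\T)=n^{o(1)}$ on $\FF$, apply Proposition~\ref{prop:algorithm}. Otherwise there are
$\varepsilon>0$ and members $\T\in\FF$ with arbitrarily large $n$ such that
$\omega(\T)\ge n^\varepsilon$. Their splittings $\T^{(4)}=(\T^{(2)})^{(2)}$ lie in $\FF$ and have
$O(n)$ cells. Suppose that inference on $\FF$ takes time $\exp(n^{o(1)})$.

By the theorem of \citet{XZZ07}, there is a constant $C$ such that satisfiability of $3$-CNF
formulas in $N$ variables reduces in polynomial time to counting matchings in planar graphs of
maximum degree three with at most $N^C$ nodes. Take $N=\lfloor n^{\delta'/C}\rfloor$ and hard-wire
the advice of Theorem~\ref{thm:hardness}. This gives Boolean circuits of size $\exp(N^{o(1)})$ for
satisfiability, for infinitely many $N$, which contradicts Assumption~\ref{ass:ETH}.
\end{proof}

\end{document}
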